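# The Price of Conditional Expectation Constraints in Online Resource Allocation With Few Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the online stochastic resource allocation problem (RAP) with chance constraints and conditional expectation constraints. Resource consumption is predicted with Gaussian errors, and the mean overshoot of a capacity, given that it is exceeded, must be at most a fixed tolerance $\gamma$. We ask how much revenue this costs when the realized consumption can be observed only $r$ times during $n$ requests. We call such an observation an audit.

First, we show that an audit acts like raising the tolerance from $\gamma$ to $2\gamma(1+\gamma/w)$, where $w$ is the smallest variance-to-mean ratio of the consumption. Next, we derive a lower bound for all policies, including randomized ones that know the requests in advance. Then, we match it with a modified online primal-dual algorithm. For one scarce resource, the optimal loss is
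$$\Theta\big(n\rho^{2^{r+1}}\big),\qquad \rho=\frac{w}{w+2\gamma},$$
uniformly in $r$, until this quantity falls to $\sqrt n$. The result extends to several resources. Thus every fixed number of audits leaves a linear loss. The number needed for loss $O(\sqrt n)$ is $\log_2\log n+O(1)$, and we determine it to within one audit.

## 1 Introduction

### 1.1 Background

In the online RAP, $n$ requests arrive in sequence. Each must at once be rejected or served by one of $k$ schemes, which earn revenue and consume $m$ limited resources. Chen et al. [1] studied a version in which consumption is only predicted, with Gaussian errors. Their example is order fulfillment, where the resource is a budget of transportation time.

They protect each capacity $b$ in two ways. A chance constraint bounds the probability that the total consumption $S$ exceeds $b$. A conditional expectation constraint, $\mathbb E[S-b\mid S>b]\le\gamma$, bounds the mean overshoot when there is one.

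Two features of that work prompt our question. First, its analysis replaces $\gamma$ by a fixed multiple of the standard deviation of $S$, which lets the tolerance grow like $\sqrt n$. If $\gamma$ is held fixed, the required safety margin is linear in $n$ (Proposition 1). Second, the decision maker never sees realized consumption, although quantities such as transportation times can be collected. How much of the linear margin can be recovered with $r$ audits?

### 1.2 Related Works

Conditional expectation constraints go back to Prékopa [3]. Chen et al. [1] reduce the normalized constraint to a second-order cone constraint. Using the online primal-dual (OPD) algorithm of Li, Sun and Ye [4], they obtain $O(\sqrt n)$ regret and $O(\sqrt n)$ violation of the cone constraints. They leave the analysis of the conditional expectation constraints themselves open. The companion paper [2] treats only chance constraints.

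Sharper regret bounds are known when the consumption of a request is revealed before the decision [5, 6, 7]. In those models there is no prediction error to protect against.

The value of observing consumption afterwards is studied for stochastic knapsack by Dean, Goemans and Vondrák [8]. Barak and Talgam-Cohen [9] limit the number of observations, and our audits correspond to their adaptive queries. These works bound worst-case ratios between classes of policies and impose no conditional constraint.

The closest work in technique is that of Bartroff [10], who samples a drifting Brownian motion in stages until it crosses a boundary, paying for stages and for unconditional expected overshoot. His stage sizes shrink by iterated square roots, and our audit schedule uses the same idea. In that problem one stage already comes within about $\sqrt n$ of a boundary at distance $n$. Under a conditional constraint we show that no fixed number of stages comes within $o(n)$. To our knowledge, this constraint has not been analyzed under limited feedback before.

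### 1.3 Main Contributions

1. We prove a Gaussian inequality that trades one stage of decisions for a larger tolerance. It shows that the constraint forces an exponentially small overshoot probability (Theorem 1).
2. We bound the loss of every policy with $r$ audits from below (Theorem 2).
3. We give a modified OPD algorithm that meets both kinds of constraints exactly, outside a set of request sequences of probability $e^{-\Omega(\sqrt n)}$ (Theorem 3).
4. The two bounds have the same explicit base $\rho$. This locates the number of audits needed for loss $O(\sqrt n)$ to within one (Theorem 4).

Section 2 describes the model and its transformation. Section 3 gives the algorithms and bounds, Section 4 an example, and Section 5 the conclusion. Proofs are in the appendices.

## 2 Model Description

### 2.1 Deterministic Problem

Request $t$ reveals coefficients $\xi_t=(c_{tl},\bar a_{tjl},v_{tjl})_{j\le m,\,l\le k}$. Scheme $l$ earns $c_{tl}$, and its consumption of resource $j$ has mean $\bar a_{tjl}$ and variance $v_{tjl}$. The decision is $x_t\in\{0,e_1,\dots,e_k\}$, and the capacities are $b=nd$. Write $\bar A_t=(\bar a_{tjl})_{j,l}$ and $\xi=(\xi_1,\dots,\xi_n)$.

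Our benchmark is the fluid value $n\,\mathrm{LP}(d)$ of the problem without prediction errors. In dual form,
$$\mathrm{LP}(d)=\min_{p\ge0}\Big\{p^\top d+\mathbb E\max_l\big(c_{1l}-p^\top\bar A_1e_l\big)^+\Big\}.\tag{1}$$
Resource $j$ is *scarce* if $p_j>0$ for some minimizer $p$.

### 2.2 Stochastic Programming Problem With Audits

Given $\xi$, the consumptions $a_{tjl}\sim N(\bar a_{tjl},v_{tjl})$ are independent across requests and resources. Let $S_j=\sum_{t,l}a_{tjl}x_{tl}$.

An *audit* takes place between two requests and reveals the consumption of all requests served so far. An *$r$-audit policy* makes at most $r$ audits on every run. It may randomize and choose the audit times adaptively. As in [1], the constraints are evaluated for the given requests:
$$\mathbb P(S_j\le b_j\mid\xi)\ge\eta_j,\qquad j=1,\dots,m,\tag{2}$$
$$\mathbb E[S_j-b_j\mid S_j>b_j,\ \xi]\le\gamma_j,\qquad j=1,\dots,m.\tag{3}$$
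Constraint (3) is vacuous if an overshoot has probability zero.

A policy is *admissible* if (2) and (3) hold outside a set of sequences $\xi$ of probability at most $1/n$. Its *loss* is $n\,\mathrm{LP}(d)-\mathbb E\sum_tc_t^\top x_t$. Let $L_r(n)$ be the infimum of the loss over admissible online $r$-audit policies. Our bounds on $L_r(n)$ also hold if (2) and (3) are imposed without conditioning on $\xi$ (Appendix H).

**Assumption 1.**

- (a) The $\xi_t$ are i.i.d. from a distribution $\mathcal P$, and their entries are nonnegative and bounded.
- (b) The numbers $d_j>0$, $\gamma_j>0$ and $\eta_j\in[1/2,1)$ do not depend on $n$.
- (c) For each $j$ there is $w_j>0$ such that $v_{tjl}\ge w_j\bar a_{tjl}$ always. With positive probability a request has a scheme with $v_{tjl}=w_j\bar a_{tjl}>0$. We call such a scheme *$j$-accurate*.

Assumption 1 is in force throughout. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the instance, but never on $n$ or $r$.

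### 2.3 Equivalent Transformation

The *slack* of a resource is its capacity minus its realized consumption. For a tolerance $s>0$, define the *credit* of a slack $g$ by
$$U_s(g)=(s+g)\,\mathbf 1\{g<0\}.$$
Then (3) is equivalent to
$$\mathbb E[U_{\gamma_j}(b_j-S_j)\mid\xi]\ge0.\tag{4}$$
Small overshoots earn credit and large ones spend it. The next lemma is the key inequality. It says that one more stage of decisions is worth no more than a specific increase in the tolerance.

**Lemma 1.** *Let $s,w>0$ and $s'=2s(1+s/w)$. There is a random variable $Y\ge0$, with law depending only on $s$ and $w$, such that $\mathbb P(Y>y)\le e^{-y/s'}$ for all $y$ and*
$$\mathbb E\,U_s(g-X)\le\mathbb E\,U_{s'}(g-Y)$$
*for every real $g$ and every $X\sim N(\mu,V)$ with $0\le w\mu\le V$.*

*Proof.* See Appendix A.

Accordingly, put $s_{j,0}=\gamma_j$ and $s_{j,i+1}=2s_{j,i}(1+s_{j,i}/w_j)$. Each step squares $1+2s_{j,i}/w_j$, so
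$$s_{j,i}=\frac{w_j}{2}\Big(\rho_j^{-2^i}-1\Big),\qquad \rho_j=\frac{w_j}{w_j+2\gamma_j}.\tag{5}$$
In terms of $\theta=1/s$, the step is
$$\nu(\theta)=\frac{w\theta^2}{2(1+w\theta)}.\tag{6}$$
This is Newton's iteration for the root $0$ of the cumulant generating function $\theta+w\theta^2/2$.

**Theorem 1.** *Fix $\xi$ and $j$, and let $s=s_{j,r+1}$. Every $r$-audit policy that satisfies (3) for this $\xi$ has*
$$\mathbb P(S_j>b_j\mid\xi)\le 2^{r+6}\,\frac{b_j+s}{\gamma_j}\,e^{-b_j/s}.$$

*Proof.* See Appendix B.

In particular, for fixed $r$ and large $n$, (3) makes (2) redundant.

### 2.4 Linear Problem Without Audits

When the decisions are fixed, as in [1], the constraints are linear up to an additive constant.

**Proposition 1.** *For fixed decisions, let $\mu_j$ and $V_j$ be the mean and variance of $S_j$, and let $\Phi$ be the standard normal distribution function. If*
$$\mu_j+V_j/\gamma_j\le b_j-\gamma_j\,\Phi^{-1}(\eta_j)^2/4,$$
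*then (2) and (3) hold for resource $j$. Conversely, (3) implies $\mu_j+V_j/\gamma_j\le b_j+2\gamma_j$.*

*Proof.* See Appendix C.

Thus the safety margin is the variance divided by $\gamma_j$, which is of order $n$ for a heavily used resource.

## 3 Solution Algorithms

### 3.1 OPD Algorithm

Fix a target $0<d'\le d$ such that $\mathrm{LP}(d')=\mathrm{LP}(d)$ and $J=\{j:d_j'=d_j\}$ is nonempty. The choice $d'=d$ is always allowed.

The OPD algorithm [4] starts from $p_1=0$. It chooses $x_t$ to maximize $(c_t-\bar A_t^\top p_t)^\top x$, breaking ties by a fixed rule, and sets
$$p_{t+1}=\big(p_t+(\bar A_tx_t-d')/\sqrt n\big)^+.$$
Its decisions depend only on the requests. We use the following form of the guarantee in [4].

**Lemma 2.** *For every $\xi$, $t$ and $j$, OPD satisfies $\sum_{\tau\le t}(\bar A_\tau x_\tau)_j\le td'_j+C\sqrt n$. Its expected revenue is at least $n\,\mathrm{LP}(d)-C\sqrt n$.*

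*Proof.* See Appendix D.

Suppose we run OPD with target $d$ on the coefficients $\bar a_{tjl}+v_{tjl}/\gamma_j$ and stop $C\sqrt n$ requests early. By Proposition 1 and Lemma 2, this satisfies (2) and (3) for every $\xi$. It has regret $O(\sqrt n)$ against the best feasible fixed decisions in hindsight. The linear margin remains, however, and the next theorem shows how slowly audits remove it.

**Theorem 2.** *If resource $j$ is scarce, then for all $n\ge2$ and $r\ge0$,*
$$L_r(n)\ge\kappa\,n\,\rho_j^{2^{r+1}}-C\log n.$$
*The bound also holds for policies that know $\xi$ in advance.*

*Proof.* See Appendix E.

### 3.2 Modified OPD Algorithm With Audits

Let $\rho=\max_{j\in J}\rho_j$. We never use more audits than the least $\bar r\ge0$ with $\rho^{2^{\bar r}}\le n^{-1/4}$. So replace $r$ by $\min\{r,\bar r\}$, which gives $2^r\le C\log n$.

For a large constant $B$, set
$$\delta=B\max\{\rho^{2^r},n^{-1/4}\},\qquad T_i=B\delta^2n\,(B\delta)^{-2^{-i}},\qquad t_i=\lfloor n-T_i\rfloor\quad(0\le i\le r).\tag{7}$$
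If $B\delta\ge1$, we reject all requests, which already meets the bound of Theorem 3. Otherwise we run Algorithm 1.

> **Algorithm 1: OPD with audits**
>
> For stages $i=0,\dots,r$:
> 1. Follow OPD through request $t_i$. If $i=r$, stop.
> 2. Audit. Let $\Delta_{ij}$ be the realized minus the predicted consumption of resource $j$ so far. Resource $j$ *passes* if $\Delta_{ij}\le d_jT_{i+1}/4$.
> 3. If all resources pass, go to the next stage.
> 4. Otherwise, if $i=0$, the slack of some resource $j$ lies in its window $I_r$ defined below, and all other resources pass, run Algorithm 2 for $j$.
> 5. Stop.
>
> After stopping, reject all remaining requests.

Stage 0 uses a much smaller margin than Proposition 1 allows. Its overshoots are very rare, but too large on average. Step 4 compensates by turning some near misses into small overshoots. We call this a *landing*.

To define it, fix $j$ and drop this index. Choose $\hat\gamma\le\gamma$ so that the recursion behind (5), started at $\hat s_0=\hat\gamma$, ends at
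$$\hat s_r=\min\{s_r,n^{1/4}\}.$$
With $h=\log n$ and $\epsilon=h^{-2}$, define for $1\le i\le r$
$$\theta_0=\frac{1+\epsilon}{\hat\gamma},\qquad\theta_i=(1+\epsilon)\nu(\theta_{i-1}),\qquad y_i=\frac{h^{4i}}{\theta_i},\qquad I_i=[y_i,y_i+1].\tag{8}$$

> **Algorithm 2: Landing for resource $j$**
>
> Use only the next $\lceil\sqrt n\rceil$ requests, and stop if they run out. In each request that has a $j$-accurate scheme, fix one such scheme. Reject the other requests.
>
> For $i=r,\dots,1$, with current slack $g\in I_i$:
> 1. Start a new batch. Accept these schemes as long as the batch's total mean $\mu$ and variance $V$ on resource $j$ satisfy $\mu+\theta_{i-1}V\le g$. Reject the first one that does not fit, and close the batch.
> 2. If $i=1$, stop. Otherwise audit, and stop unless the slack lies in $I_{i-1}$.

At most $r$ audits are made in total. Call $\xi$ *regular* if, for every $j$, the schemes available to Algorithm 2 have total mean at least $n^{1/3}$ on resource $j$.

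**Lemma 3.** *Let $n$ be large, $1\le r\le\bar r$, and $\xi$ regular. Let $D(g)$ be the expected final credit $U_\gamma$ of a landing started from slack $g\in I_r$. If $W\sim N(M,V)$ has density $f$, with $M\ge\sqrt n$ and $M/V\ge2/\hat s_r$, then*
$$\mathbb E\,U_\gamma(W)+\tfrac12\,\mathbb E[D(W);\,W\in I_r]\ge f(0).$$

*Proof.* See Appendix F.

So the landing pays for the overshoots of stage 0. The surplus $f(0)$ will pay for those of the later stages.

**Theorem 3.** *There are constants $B$ and $n_0$ such that, for all $n\ge n_0$ and $r\ge0$, the policy above satisfies (2) for every $\xi$ and (3) for every regular $\xi$. A sequence is regular with probability at least $1-me^{-\kappa\sqrt n}$. The loss is at most*
$$C\big(n\rho^{2^{r+1}}+\sqrt n\big).$$

*Proof.* See Appendix G.

With $d'=d$, the policy needs to know only the numbers $w_j$ and a bound on the coefficients, not $\mathcal P$ itself. Putting Theorems 2 and 3 together gives the main result.

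**Theorem 4.** *Suppose that a resource with the largest $\rho_j$ is scarce, or that $\mathcal P$ has finite support and some resource is scarce. Put*
$$\rho=\max_{j\text{ scarce}}\frac{w_j}{w_j+2\gamma_j},\qquad r^*=\log_2\frac{\log n}{4\log(1/\rho)}.$$
*Then, for large $n$,*
$$\kappa\,n\rho^{2^{r+1}}\le L_r(n)\le C\,n\rho^{2^{r+1}}\qquad\text{for all }0\le r\le r^*,$$
*and $L_r(n)\le C\sqrt n$ for all $r\ge r^*$. In particular, $L_r(n)\ge\kappa n^{3/4}$ whenever $r\le r^*-1$.*

*Proof.* In the first case take $d'=d$. In the second case (1) is the dual of a finite linear program. By strict complementarity, some optimal primal solution leaves positive slack in every non-scarce resource. So we can choose $d'$ with $J$ equal to the set of scarce resources.

In both cases Theorems 2 and 3 apply with the same $\rho$. It remains to note that $n\rho^{2^{r+1}}=n^{1-2^{r-r^*-1}}$, which is at least $\sqrt n$ exactly when $r\le r^*$. ∎

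## 4 Numerical Example

Take one scarce resource with $\gamma=1$ and $w=2$, so that $\rho=1/2$. The table evaluates the formulas above. It is not a simulation, and it omits the constants of Theorem 4.

| Audits $r$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Tolerance $s_r$ | 1 | 3 | 15 | 255 |
| Order of the loss per request, $\rho^{2^{r+1}}$ | $2^{-2}$ | $2^{-4}$ | $2^{-8}$ | $2^{-16}$ |
| Horizon $n$ at which $r^*=r$ | $2^4$ | $2^8$ | $2^{16}$ | $2^{32}$ |

## 5 Conclusion

A conditional expectation constraint with fixed tolerance behaves very differently from its normalized form. It costs a constant fraction of the revenue, and each audit squares that fraction, up to constant factors. About $\log_2\log n$ audits are necessary and sufficient to return to loss $O(\sqrt n)$.

The algorithm relies on the fact that small overshoots lower the conditional mean. The lower bound shows that no other use of this effect gives a better order. We do not determine the optimal loss for $r>r^*$, and our proofs use both Gaussian errors and a cap on audits that holds on every run.

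## Appendix A. Proof of Lemma 1

Let $Z$ be standard normal with density $\phi$, and let $\bar\Phi=1-\Phi$. For $\lambda\ge0$ put
$$Q(\lambda)=2\int_0^\infty u^2\phi(\lambda+u)\,du=2e^{-\lambda^2/2}\int_0^\infty u^2e^{-\lambda u}\phi(u)\,du.$$
Then $Q$ is decreasing and $Q(\lambda)\le e^{-\lambda^2/2}$. By Fubini's theorem, $\int_0^\infty\lambda e^{\lambda^2/2}Q(\lambda)\,d\lambda=1$. Hence $F(g)=sQ(\sqrt{2g/s'})$ is continuous and decreasing on $[0,\infty)$, and
$$F(g)\le se^{-g/s'},\qquad\int_0^\infty F(g)e^{g/s'}dg=ss'.\tag{9}$$

**Step 1.** We show that
$$\mathbb E\,U_s(g-X)\le\begin{cases}s+g,&g<0,\\F(g),&g\ge0.\end{cases}\tag{10}$$
The first case follows from $\mu\ge0$ and the bound $U_s(y)\le s+y$, valid for all $y$.

Let $g\ge0$. If $V=0$, then $X=0$ and the left side vanishes. Otherwise put
$$z=\frac{g-\mu}{\sqrt V},\qquad\sigma=\frac{\sqrt V}{s},\qquad\lambda=\sqrt{\sigma\max\{\sigma,z\}}.$$
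Then $\mathbb E\,U_s(g-X)=s[\bar\Phi(z)-\sigma\mathbb E(Z-z)^+]$, and
$$g=z\sigma s+\mu\le\lambda^2s+\lambda^2s^2/w=\lambda^2s'/2.$$
Since $Q$ is decreasing, it suffices to prove
$$\bar\Phi(z)-\sigma\mathbb E(Z-z)^+\le Q(\lambda).\tag{11}$$

Suppose $z\le\sigma$, so that $\sigma=\lambda$, and put $a=\lambda-z\ge0$. Integration by parts gives $\bar\Phi(z)=\mathbb E[Z(Z-z)^+]$. The left side of (11) is therefore
$$\mathbb E[(Z-\lambda)(Z-z)^+]=\int_0^\infty u(a+u)\phi(\lambda+u)\,du-\int_0^\infty u(a-u)^+\phi(\lambda-u)\,du.$$
Now $\phi(\lambda-u)\ge\phi(\lambda+u)$ and $a+u-(a-u)^+\le2u$, which gives (11).

Suppose $z>\sigma$, so that $z>\lambda$ and $\sigma=\lambda^2/z$. The left side of (11) equals $(1+\lambda^2)\bar\Phi(z)-\lambda^2\phi(z)/z$. For fixed $\lambda$, its derivative in $z$ is $\phi(z)(\lambda^2/z^2-1)<0$. So it is at most its value at $z=\sigma=\lambda$, which the previous case covers.

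**Step 2.** For $y\ge0$ let
$$H(y)=\frac1{s'}\int_y^\infty F(u)e^{(u-y)/s'}du.$$
By (9), $H(0)=s$ and $H(y)\le se^{-y/s'}$. Also $-H'=(F+H)/s'$, so $H$ is decreasing. Hence $-H'$ is continuous, positive, decreasing, and at most $(2s/s')e^{-y/s'}\le e^{-y/s'}$.

Define $Y\ge0$ by $\mathbb P(Y>y)=-H'(y)$ for $y\ge0$, with the remaining mass at $0$. Then $\mathbb E(Y-y)^+=H(y)$. For $g\ge0$,
$$\mathbb E\,U_{s'}(g-Y)=-s'H'(g)-H(g)=F(g).$$
For $g<0$, it equals $s'+g-\mathbb EY=s'-s+g\ge s+g$. Comparing with (10) proves the lemma. ∎

## Appendix B. Proof of Theorem 1

Fix $\xi$ and drop the index $j$. By adding audits after the last request, assume there are exactly $r$. They split the run into stages $0,\dots,r$, some possibly empty.

Let $\mathcal F_i$ be generated by the policy's random choices and the first $i$ audits. The decisions of stage $i$ are $\mathcal F_i$-measurable. So, given $\mathcal F_i$, the consumption of that stage is $X_i\sim N(\mu_i,V_i)$ with $0\le w\mu_i\le V_i$. Put $G_0=b$ and $G_{i+1}=G_i-X_i$, so that $G_{r+1}=b-S$.

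Let $K=b/s$ and $\alpha=2^{-r-1}/(1+K)$. Run the tolerance recursion from $\tilde s_0=(1+\alpha)\gamma$, and write $\tilde s=\tilde s_{r+1}$. Multiplying a tolerance by $\beta\ge1$ multiplies the next one by at most $\beta^2$. Hence
$$\tilde s\le(1+\alpha)^{2^{r+1}}s\le e^{1/(1+K)}s,\qquad b/\tilde s\ge K-1.$$

Apply Lemma 1 conditionally to stages $r,r-1,\dots,0$, each time taking the new variable $Y_i$ independent of everything else. Together with (4), this gives
$$\alpha\gamma\,\mathbb P(S>b)\le\mathbb E\,U_{\tilde s_0}(G_{r+1})\le\mathbb E\,U_{\tilde s}\Big(b-\sum_{i=1}^{r+1}Y_i\Big)\le\tilde s\,\mathbb P\Big(\sum_{i=1}^{r+1}Y_i>b\Big).$$
We have $\mathbb P(Y_i>y)\le e^{-y/\tilde s_i}$ and $\tilde s_{i+1}\ge2\tilde s_i$. Conditioning on $Y_1,\dots,Y_r$, the last probability is at most
$$e^{-b/\tilde s}\prod_{i=1}^r\mathbb Ee^{Y_i/\tilde s}\le e^{-b/\tilde s}\prod_{q\ge1}(1-2^{-q})^{-1}\le4e^{-b/\tilde s}.$$
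Therefore
$$\mathbb P(S>b)\le\frac{4e^2s\,e^{-K}}{\alpha\gamma}=8e^2\,2^r\,\frac{b+s}{\gamma}\,e^{-K},$$
and $8e^2<2^6$. ∎

## Appendix C. Proof of Proposition 1

We first record two estimates that are also used later. Let $W\sim N(M,V)$ have density $f$, with $\theta=M/V>0$. Then $f(y)=f(0)e^{\theta y-y^2/(2V)}$, so
$$\mathbb E\,U_s(W)=f(0)\int_0^\infty(s-u)e^{-\theta u-u^2/(2V)}du.$$
Using $s-u\ge-u$ gives
$$\mathbb E\,U_s(W)\ge-f(0)/\theta^2.\tag{12}$$
Using $(s-u)\big(e^{-u^2/(2V)}-e^{-s^2/(2V)}\big)\ge0$ gives
$$\mathbb E\,U_s(W)\ge f(0)\,e^{-s^2/(2V)}\,\frac{s\theta-1}{\theta^2}.\tag{13}$$
In particular, the expected credit is nonnegative whenever $M\ge V/s$.

Drop the index $j$. If $V=0$, then $\mu=0$ and the proposition is trivial. Otherwise the sufficient condition gives (3) by (13). It gives (2) because $\psi\sqrt V\le V/\gamma+\gamma\psi^2/4$ for $\psi=\Phi^{-1}(\eta)$.

For the converse, let $O$ have the law of $S-b$ given $S>b$, and suppose $o=\mathbb EO\le\gamma$. Integration by parts gives $\mathbb E[(S-\mu)(S-b)^+]=V\,\mathbb P(S>b)$, that is,
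$$V=\mathbb EO^2+(b-\mu)o.$$
The Gaussian hazard rate is increasing, so $\mathbb E(O-u)^+\le o\,\mathbb P(O>u)$ for $u\ge0$. Integrating over $u$ yields $\mathbb EO^2\le2o^2$. Hence $V/\gamma\le V/o\le2\gamma+b-\mu$. ∎

## Appendix D. Proof of Lemma 2

The argument is that of [4]. The update gives
$$\|p_{t+1}\|^2\le\|p_t\|^2+\frac2{\sqrt n}\,p_t^\top(\bar A_tx_t-d')+\frac Cn.\tag{14}$$
By the choice of $x_t$, we have $p_t^\top\bar A_tx_t\le c_t^\top x_t\le C$. So the norm can increase only when $p_t^\top d'\le C$, and thus $\|p_t\|\le C$ always. The first claim follows from $\sum_{\tau\le t}(\bar A_\tau x_\tau-d')\le\sqrt n\,p_{t+1}$.

Summing (14) gives $\sum_tp_t^\top(d'-\bar A_tx_t)\le C\sqrt n$. Since $p_t$ is independent of $\xi_t$, (1) gives
$$\mathbb E\big[c_t^\top x_t+p_t^\top(d'-\bar A_tx_t)\big]\ge\mathrm{LP}(d')=\mathrm{LP}(d).$$
Summing over $t$ proves the second claim. ∎

## Appendix E. Proof of Theorem 2

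We may assume that $n$ is large. Fix a sequence $\xi$ for which (3) holds, and use the notation of Appendix B for resource $j$. We claim that if $K\ge C_0\log n$, with $C_0$ a large constant, then
$$\mathbb P\big(G_{r+1}\ge\gamma K/8\big)\ge1/2.\tag{15}$$

Under this condition, $2^{r+1}\gamma\le s\le b$. Let $\pi_i=\mathbb P(G_{i+1}<0\mid\mathcal F_i)$. Each later stage has nonnegative consumption with conditional probability at least $1/2$, so $\mathbb E\pi_i\le2^r\,\mathbb P(S>b)$. By Theorem 1,
$$\sum_{i=0}^r\mathbb E\pi_i\le Cn^4e^{-K}\le\tfrac14e^{-K/2}.$$
So with probability at least $3/4$, every $\pi_i$ is at most $e^{-K/2}<\bar\Phi(\sqrt K/2)$. On this event,
$$G_i-\mu_i\ge\tfrac12\sqrt{KV_i}\qquad\text{for all }i.$$
This also holds when $V_i=0$, since then $\mu_i=0$ and $\pi_i=\mathbf 1\{G_i<0\}$.

Moreover, $X_i\le\mu_i+\frac14\sqrt{KV_i}$ for all $i$ with probability at least $1-(r+1)e^{-K/32}\ge3/4$. On the intersection of the two events,
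$$G_{i+1}\ge\tfrac12(G_i-\mu_i)\ge\tfrac14\sqrt{KV_i}.$$
Since $\mu_i\le V_i/w$, it follows that
$$G_i\le2G_{i+1}+\frac{16\,G_{i+1}^2}{Kw}.$$

With $u_i=16G_i/(Kw)\ge0$, this reads $1+u_i\le(1+u_{i+1})^2$. As $u_0=16s/w$, (5) gives
$$(1+u_{r+1})^{2^{r+1}}\ge1+u_0\ge1+2s/w=(1+2\gamma/w)^{2^{r+1}}.$$
Thus $u_{r+1}\ge2\gamma/w$, which proves (15).

Now take a minimizer $p$ in (1) with $p_j>0$. Every decision satisfies
$$c_t^\top x_t\le\max_l(c_{tl}-p^\top\bar A_te_l)^++p^\top\bar A_tx_t.$$
Each decision precedes its own prediction error, so $\mathbb E[S\mid\xi]=\mathbb E[\sum_t\bar A_tx_t\mid\xi]$, where $S=(S_1,\dots,S_m)$. Hence the loss is at least $\sum_qp_q\,\mathbb E(b_q-S_q)$.

When (3) holds, $\mathbb E[(S_q-b_q)^+\mid\xi]\le\gamma_q$ for every resource $q$. The other sequences have probability at most $1/n$ and satisfy $\mathbb E[S_q\mid\xi]\le Cn$. So the loss is always at least $-C$. By (15), it is at least $\kappa K-C$ when $K\ge C_0\log n$.

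In either case the loss is at least $\kappa K-C\log n$. Finally, $K\ge(2d_j/w_j)\,n\rho_j^{2^{r+1}}$ by (5). The argument never used that the requests are revealed online. ∎

## Appendix F. Proof of Lemma 3

**Parameters.** Either $\hat\gamma=\gamma$ or $(1+2\hat\gamma/w)^{2^r}=1+2n^{1/4}/w$. Since $2^r\le Ch$, in both cases $\hat\gamma\ge\kappa$.

We have $\nu(1/\hat s_{i-1})=1/\hat s_i$, and $\nu(\theta)\le\nu(\beta\theta)\le\beta^2\nu(\theta)$ for $\beta\ge1$. By induction,
$$1\le\theta_i\hat s_i\le(1+\epsilon)^{2^{i+1}-1}\le2\qquad(0\le i\le r).$$
Using also $r=O(\log\log n)$, we obtain
$$n^{-1/4}\le\theta_i\le C,\qquad\theta_i\le w\theta_{i-1}^2,\qquad\kappa h^4\le y_i\le n^{1/4+o(1)}.\tag{16}$$

**Batches.** The schemes accepted or rejected by all batches have total mean at most $\sum_i(y_i+C)<n^{1/3}$. As $\xi$ is regular, every batch closes before the requests run out.

A batch started from $g\in I_i$ therefore satisfies $g-C\le\mu+\theta_{i-1}V\le g$, with $V=w\mu$. It leaves a slack with law $N(M,V)$, where $M=g-\mu$ and
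$$\theta_{i-1}V\le M\le\theta_{i-1}V+C,\qquad\kappa y_i\le V\le wg,\qquad\tfrac12\theta_{i-1}^2V\le\nu(\theta_{i-1})\,g.\tag{17}$$
It follows that $M^2/(2V)\le\nu(\theta_{i-1})y_i+C=h^{4i}/(1+\epsilon)+C$. So the density of this slack satisfies
$$f(0)\ge n^{-1/2}\exp\big(-h^{4i}/(1+\epsilon)\big).\tag{18}$$

**Induction.** Let $D_i(g)$ be the expected final credit when iteration $i$ starts from $g\in I_i$, so that $D=D_r$. We prove two statements for $1\le i\le r$.

- $(A_i)$ For all $g\in I_i$, $\ D_i(g)\ge n^{-1}\exp\big(-h^{4i}/(1+\epsilon)\big)$.
- $(B_i)$ If $W\sim N(M,V)$ has density $f$, with $M\ge h^3y_i$ and $M/V\ge\theta_i$, then $\mathbb E\,U_\gamma(W)+\frac12\mathbb E[D_i(W);W\in I_i]\ge f(0)$.

*Proof of $(A_1)$.* By (17), the last batch has $\theta_0\le M/V\le C$ and $V\ge1$. Since $U_\gamma\ge U_{\hat\gamma}$, (13) gives $D_1(g)\ge\kappa\epsilon f(0)$. Now apply (18).

*$(A_i)$ implies $(B_i)$.* For $y\in I_i$ we have $y\le2y_i$, so
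$$\log\frac{f(y)}{f(0)}=\frac MV\,y\Big(1-\frac y{2M}\Big)\ge h^{4i}(1-h^{-3}).$$
For large $n$, $1-h^{-3}-1/(1+\epsilon)\ge\epsilon/2$. Hence
$$\tfrac12\,\mathbb E[D_i(W);W\in I_i]\ge f(0)\,\frac{e^{h^2/2}}{2n}\ge(\sqrt n+1)f(0).$$
By (12) and (16), $\mathbb E\,U_\gamma(W)\ge-\sqrt n\,f(0)$. Adding the two bounds gives $(B_i)$.

*$(A_{i-1})$ and $(B_{i-1})$ imply $(A_i)$.* Let $W\sim N(M,V)$ be the slack after the batch started from $g\in I_i$. By (16) and (17), $M/V\ge\theta_{i-1}$ and
$$M\ge\kappa\,\theta_{i-1}h^{4i}/\theta_i\ge\kappa h^4y_{i-1}\ge h^3y_{i-1}.$$
Since $D_{i-1}\ge0$, statement $(B_{i-1})$ gives
$$D_i(g)=\mathbb E\,U_\gamma(W)+\mathbb E[D_{i-1}(W);W\in I_{i-1}]\ge f(0).$$
Now apply (18).

Finally, $(B_r)$ implies the lemma, because $\theta_r\le2/\hat s_r$ and $h^3y_r\le\sqrt n$. ∎

## Appendix G. Proof of Theorem 3

In this proof $C$ and $\kappa$ do not depend on $B$. We choose $B$ large and then $n_0$ large.

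The bound on the probability of regularity follows from Assumption 1(c) and Hoeffding's inequality. If $B\delta\ge1$, rejecting everything is feasible and loses at most $Cn\le CB^2\delta^2n$, as required.

So assume $B\delta<1$. Then $\rho^{2^r}<B^{-2}$, so $r$ exceeds any prescribed constant once $B$ is large. By (7), the $T_i$ decrease, and
$$n^{3/4}\le T_0=\delta n\le\frac nB,\qquad T_i^2=B\delta^2n\,T_{i-1},\qquad B^3\sqrt n\le B\delta^2n\le T_r\le\frac{B\delta^2n}{\rho}.\tag{19}$$
The last inequality uses $B\delta\ge\rho^{2^r}$.

Let $M_{ij}$ be the predicted slack of resource $j$ after following OPD through $t_i$. Let $V_{ij}$ be the variance of its consumption in stage $i$. Both depend only on $\xi$. By Lemma 2,
$$M_{ij}\ge n(d_j-d_j')+d_j'T_i-C\sqrt n\ge d_jT_i/2.\tag{20}$$
A resource that passes the audit after stage $i$ thus has $\Delta_{ij}\le M_{i+1,j}/2\le M_{ij}/2$. This has two consequences:

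- Its slack at that audit is at least $M_{ij}/2>0$.
- If stage $i+1$ is run, its slack at the end of that stage is conditionally Gaussian, with mean at least $M_{i+1,j}/2$ and variance $V_{i+1,j}\le CT_i$.

**Revenue.** Let $\Delta_*$ be the largest absolute cumulative prediction error, over all times and resources, in an uninterrupted run of OPD. Doob's inequality gives $\mathbb E\Delta_*^2\le Cn$.

If some resource fails the audit after stage $i$, then $T_{i+1}\le C\Delta_*$. The OPD revenue given up is then at most
$$CT_i=\frac{CT_{i+1}^2}{B\delta^2n}\le\frac{C\Delta_*^2}{\sqrt n}.$$
If no audit fails, it is at most $CT_r$. By Lemma 2 and (19), the loss is at most $C\sqrt n+CB\delta^2n$, as required.

**Chance constraints.** An overshoot requires either a failure at the first audit or a negative slack at the end of some stage $i\ge1$ that is run. By (19) and (20), its probability is at most
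$$me^{-\kappa T_1^2/n}+\sum_{i=1}^re^{-\kappa T_i^2/T_{i-1}}\le me^{-\kappa n^{1/4}}+re^{-\kappa\sqrt n}.$$
This tends to zero uniformly in $\xi$, so (2) holds.

**Conditional expectation constraints.** Fix a regular $\xi$ and a resource $j$, and drop this index. A new stage or a landing begins only when the slack of $j$ is nonnegative, so that its credit at that moment is zero. Its expected final credit is therefore the sum of three contributions:

- (i) the credit at the end of stage 0, together with that of a landing for $j$;
- (ii) the credit of landings for other resources;
- (iii) the credits at the ends of those stages $1,\dots,r$ that are run.

*Contribution (i).* If $V_0=0$, the slack after stage 0 equals $b$ and this contribution is zero. Otherwise that slack is $W\sim N(M_0,V_0)$, with density $f$. We check the hypotheses of Lemma 3. By (19) and (20), $M_0\ge\sqrt n$.

If $j\in J$, then $M_0/V_0\ge\kappa\delta$, while (5) gives $2/\hat s_r\le C\delta/B$. If $j\notin J$, then $M_0/V_0\ge\kappa$ by (20), while $2/\hat s_r\le2\max\{2^{-r}/\gamma,\,n^{-1/4}\}$. In both cases $M_0/V_0\ge2/\hat s_r$ for large $B$ and $n$.

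The other resources all pass the first audit with probability at least $1/2$, independently of $W$. Also, $W\in I_r$ implies that $j$ fails, because $y_r+1<M_0/2$. Since $D\ge0$, Lemma 3 shows that contribution (i) is at least $f(0)$.

*Contribution (ii).* A landing for $j'\ne j$ starts with slack at least $M_0/2\ge\kappa n^{3/4}$ in resource $j$. Condition on the first audit and on all consumption of $j'$. This fixes the landing's decisions. By independence across resources, its consumption of $j$ is then Gaussian with mean and variance at most $C\sqrt n$. By (13), contribution (ii) is nonnegative.

*Contribution (iii).* Note that $M_0-M_i\le CT_0$ for every $i$.

Suppose first that $M_0>b/2$. Since $T_0\le n/B$ and $V_i\le CT_0$, we have $M_i/2\ge V_i/\gamma$ for all $i\ge1$. By (13), every stage has nonnegative expected credit, and (4) follows.

Suppose now that $M_0\le b/2$. Then $V_0\ge wb/2$, so $z_0^2=M_0^2/V_0$ satisfies
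$$\kappa\sqrt n\le z_0^2\le CM_0^2/n.$$
By (20), $M_0\le M_i+CT_0\le CM_iT_0/T_i$. A stage with $V_i=0$ cannot overshoot. For any other stage $i\ge1$ that is run, the conditional mean of its final slack divided by the standard deviation is a number $z_i>0$ with
$$z_i^2\ge\frac{M_i^2}{4V_i}\ge\kappa\,\frac{M_0^2\,T_i^2}{T_0^2\,T_{i-1}}=\kappa B\,\frac{M_0^2}{n}\ge2z_0^2$$
for large $B$. Its expected overshoot is at most $\sqrt{V_i}\,\phi(z_i)\le C\sqrt n\,e^{-z_0^2}$. Since $z_0^2\ge\kappa\sqrt n$, contribution (iii) is at least
$$-Cr\sqrt n\,e^{-z_0^2}\ge-(2\pi V_0)^{-1/2}e^{-z_0^2/2}=-f(0).$$
Adding the three contributions proves (4). ∎

## Appendix H. Constraints Averaged Over the Requests

Suppose (2) and (3) are imposed without conditioning on $\xi$. The proofs in Appendices B and E apply with $\xi$ included in $\mathcal F_0$ rather than fixed, so the lower bound is unchanged.

For the upper bound, condition only on $\xi_1,\dots,\xi_{t_0}$, and average $D_r(g)$ over the later requests. On irregular sequences $D_r(g)\ge-C\sqrt n$, and these have probability at most $me^{-\kappa\sqrt n}$. Since $h^{4r}=n^{o(1)}$, the average is at least half the bound in $(A_r)$. This factor does not affect the derivation of $(B_r)$. All other estimates in Appendix G hold for every sequence, so the same policy satisfies the averaged constraints. ∎
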